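# A Bicriteria Approximation Scheme for Planar Electric Vehicle Touring with Bounded Swap-Time Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

An electric vehicle (EV) with battery capacity $U$ must visit a set of cities, swapping its battery at stations along the way. The *EV touring problem* asks for a tour that minimizes driving time plus swap time. Its known approximation ratios start at $3/2$, and they diverge as the distance from a city to its nearest station approaches $U/2$. We study undirected planar road networks with arbitrarily placed stations whose swap times satisfy $U+b_{\max}\le\rho(U+b_{\min})$. For fixed $\varepsilon>0$ and $\rho$, we give a randomized polynomial time algorithm whose tour is feasible for capacity $(1+\varepsilon)U$ and takes expected time at most $1+\varepsilon$ times the optimum for capacity $U$. The result extends to the Euclidean plane. It also gives a bicriteria scheme for planar distance-constrained vehicle routing with an unbounded number of tours. Without extra capacity, no approximation scheme exists even on trees, unless P = NP.

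**Keywords.** *Approximation scheme, electric vehicle, planar separator, resource augmentation, vehicle routing*

## 1 Introduction

Battery swapping lets an electric vehicle serve a region far larger than its range. The route and the swaps must then be planned together, because a short route may pass no station when one is needed.

Liao, Lu and Shen [14] formulated this task as the *EV touring problem*. We are given an undirected graph $G$ on $n$ vertices with driving times, or lengths, $w\ge0$. We are also given a set $V$ of cities, a set $F$ of stations with swap times $b\ge0$, and a capacity $U$ measured in driving time. A *tour* is a closed walk through all cities with at least one swap. The swaps divide it cyclically into *legs*, so the vehicle starts at a station and pays for its first battery. The tour is *$U$-feasible* if every leg has length at most $U$. Its *time* is its length plus its swap times. We assume that a $U$-feasible tour exists, and write $OPT$ for the minimum time of one.

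The algorithms in [14] fix the order of the cities first and insert swaps afterwards. When $b_{\max}\le U$, they achieve ratios $9/4$ (uniform swap times) and $9/2$ (non-uniform) if every city has a station. If every city is only within distance $\alpha U$ of a station, the ratio grows like $1/(1-2\alpha)$. The same dependence occurs in the *tour gas station problem* of Khuller, Malekian and Mestre [10], who asked for better guarantees in planar graphs and Euclidean metrics. We show that in these networks a small battery reserve removes both the constant loss and the dependence on $\alpha$.

**Our contribution.** The results are as follows.

1. Let $G$ be planar and let $U+b_{\max}\le\rho(U+b_{\min})$. In time $n^{(\rho/\varepsilon)^{O(1)}}$ we find a $(1+\varepsilon)U$-feasible tour of expected time at most $(1+\varepsilon)OPT$ (Theorem 5.4). Uniform swap times of any size have $\rho=1$, and the condition $b_{\max}\le U$ of [14] gives $\rho\le2$.

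2. We obtain schemes with the same $1+\varepsilon$ slack for the Euclidean plane, for the planar uniform-price tour gas station problem, and for planar distance-constrained vehicle routing (Corollary 5.5).

3. Under the same condition on swap times, we reduce the battery constraint to a flow model with a constant number of commodities, in which legs may trade their energy consumption. A random exchange of routes turns any solution of the model into a tour (Theorem 3.5).

4. We prove a randomized separator theorem for planar metrics in which the portals form at most four chains of slowly changing scale (Theorem 4.3). It lets a dynamic program record all flows across a cut with $O(\log n)$ bits, for fixed $\varepsilon$ and $\rho$.

## 2 Preliminaries

The case of a single station is the *distance-constrained vehicle routing problem* (DVRP) [13]. For the number of tours in general metrics, Nagarajan and Ravi [16] gave an $O(\log(1/\varepsilon))$-approximation with tours of length $(1+\varepsilon)U$. Friggstad and Swamy [8] gave an $O(\log U/\log\log U)$-approximation for integer lengths without slack. On trees, Becker and Paul [3] obtain the optimal number of tours with length $(1+\varepsilon)U$. We know of no earlier scheme for EV touring or DVRP in planar graphs. For the related problem that bounds the number of customers per tour, Sitters [18] gave an $n^{O(\log\log n)}$-time scheme in the Euclidean plane.

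Our dynamic program follows the portal method of Arora [1]. Random balanced cuts in planar graphs were developed in [5, 6], and Le [12] recently obtained embeddings into treewidth $O(\varepsilon^{-1}\log n)$ with expected distortion $1+\varepsilon$. These embeddings do not by themselves solve our problem. Many legs, with different charges, may pass each vertex of a bag, and even recording their numbers exactly takes $\Theta(\log^2n)$ bits. Sections 3 and 4 address these two difficulties.

Representing a resource by a second flow goes back to Gavish and Graves [9]. The variance estimate in Lemma 3.4 is in the spirit of Kipnis and Varadhan [11]. Repairing a route by detours to nearest stations is used in [10, 14].

Besides elementary facts about flows and matchings, we use four known results.

- **Fundamental cycles** [15]. In a vertex-weighted plane triangulation, every spanning tree has a fundamental cycle with at most $2/3$ of the weight strictly on each side.
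- **Non-alternating sequences** [7]. A cyclic sequence on $t$ symbols with no subsequence $a,b,a,b$, where $a\ne b$, has at most $2t$ maximal constant stretches.
- **Multiplicative weights** [2]. Consider a matrix with $N$ rows and entries in $[0,B]$. Suppose that for every distribution on the rows we can find a column with expected entry at most $a$. Then $\mathrm{poly}(B/a,\log N)$ calls give a list of columns whose average in every row is at most $2a$.
- **Representative partitions** [4, Lemma 3.6 and Theorem 3.7]. A family of weighted partitions of a set $Y$ can be reduced to at most $2^{|Y|}$ members, in time $2^{O(|Y|)}$ per member. For every partition $q$, the reduction preserves the least weight of a member that together with $q$ connects $Y$. This property survives taking unions of families, merging partitions from two families, and deleting elements while discarding the partitions that lose a block.

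## 3 A Flow Model for EV Touring

Throughout, $0<\varepsilon\le1$, and $O(\cdot)$ hides absolute constants. For a sufficiently large absolute constant $C$, put
$$D=\lceil C\rho/\varepsilon^3\rceil,\quad K=D^6,\quad \Lambda=C\rho/\varepsilon^2,\quad M=\lceil C\Lambda K/\varepsilon^2\rceil,\quad L=M\lceil\log_2n\rceil .$$
We treat $n$ as an upper bound on the number of vertices, and enlarge it so that $n\ge KL$.

### 3.1 Normalization

**Lemma 3.1.** *After polynomially many guesses, we may assume that some optimal tour swaps at a known station $f_0$, has $k^*\le n^2$ legs of at most $n^2$ edges each, and has length $\ell^*\ge k^*U/2$.*

*Proof.* Take an optimal tour with the fewest swaps, and mark one visit to each city. Between consecutive marks no station is used twice, since the loop could be removed. Hence $k^*\le n^2$. We may assume that the tour follows simple paths between consecutive marks and swaps.

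If $k^*\ge2$, any two consecutive legs have total length more than $U$, so $\ell^*\ge k^*U/2$. If $k^*=1$, discard all stations except $f_0$, and let $r$ be the largest distance from $f_0$ to a city. The case $r=0$ is trivial. Otherwise $r\le\ell^*\le2nr$, so $O(\log n)$ guesses find a value in $[\ell^*,\min(U,2\ell^*)]$. We use it as the new $U$. □

Let $\gamma=1+b_{\min}/U$. Since $\ell^*\le k^*U$, we have
$$OPT\ge\gamma\ell^*\ge\gamma U/2. \tag{1}$$

Delete every edge that lies on no station-to-station walk of length at most $U$, and keep the component of $f_0$. Every remaining point, including points inside edges, is within $U/2$ of a station in the input graph.

Put $\bar U=(1+\varepsilon)U$. Scale all times so that
$$\bar U=KQ,\qquad Q=Lh,\qquad h=n^c,$$
where the absolute integer constant $c\ge3$ is fixed in Section 5. Subdivide each edge into at most $KL$ edges of length at most $h$, and round these lengths up to positive integers. The $O(n^2)$ vertices of the resulting graph are the *sites*. Each leg of the optimal tour grows by at most $n^3\le\varepsilon U/2$. Its length is therefore at most $K(Q-h)$.

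Next subdivide into unit edges, and fill the faces as follows. In a face whose boundary walk has length $t$, draw $t$ concentric $t$-cycles. Join vertex $j$ of each cycle to positions $j$ and $j+1$ of the preceding one, and join a central vertex to the last cycle. A path that avoids the central vertex projects onto the boundary without getting longer, and a path through it has length more than $2t$. We thus obtain a plane triangulation $T$ of polynomial size, with unit edges, whose metric $d$ preserves the distances between sites.

### 3.2 Plans

We divide a battery into $K$ *phases*, each worth $Q$ units of driving. Let $Z$ be a set of *points* located at vertices of $T$, some of which are sites. Several points may share a location. A *node* is a pair $(z,i)$ with $z\in Z$ and $1\le i\le K$. A *plan* on $Z$ consists of the following.

- A multiset of *moves* $(u,i)\to(v,i)$. A move has length $d(u,v)$ and creates $\min(d(u,v),h)$ units of *load* at its tail. The rest of its length is its *overhang*.
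- A multiset of *exits* $(v,i)\to(v,i+1)$ at sites $v$. An exit of phase $K$ leads to $(v,1)$, is allowed only at a station, and is called a *swap*.
- *Shipments* of integer amounts of load between nodes of the same phase.
- A nonnegative integer amount of load *dumped* at each node.

Moves and exits are the *arcs* of the plan. Every node $a$ has integer *boundary values* $x(a)$ and $y(a)$, which are zero at sites. It must satisfy
$$\text{outdegree}(a)-\text{indegree}(a)=x(a), \tag{2}$$
$$\text{created}(a)+\text{received}(a)-\text{sent}(a)+y(a)\le Q\cdot\#\{\text{exits leaving }a\}+\text{dumped}(a). \tag{3}$$

The plan is *complete* if all boundary values are zero and one connected component of its arcs contains a swap at $f_0$ and a node of every city. Define
$$\begin{aligned}
\text{time}&=\text{length of all moves}+\text{swap times},\\
\text{vol}&=\text{length of all moves}+\tfrac1Q\textstyle\sum_{\text{shipments}}\text{amount}\times\text{distance}+\bar U\cdot\#\text{swaps},\\
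\text{waste}&=\text{total overhang}+\text{total dumped load},\\
\text{size}&=\#\text{arcs}+\tfrac1Q(\text{total shipped and dumped load}),\\
\text{cost}&=\text{time}+\gamma(\varepsilon\cdot\text{vol}+\Lambda\cdot\text{waste}).
\end{aligned}$$

**Lemma 3.2.** *There is a complete plan on the sites with cost at most $(1+9\varepsilon)OPT$ and size at most $3n^5$.*

*Proof.* Split each leg of the optimal tour greedily into $K$ parts of length at most $Q$, some possibly empty. Put an exit at the end of each part, and ship the load of the part to it. There is no waste. The moves have total length at most $(1+\varepsilon)\ell^*$, and no shipment travels farther than $Q$. Thus $\text{vol}\le2(1+\varepsilon)\ell^*+k^*\bar U\le8\ell^*$, and (1) gives the cost bound. The size is at most $k^*(n^3+2K)$. □

### 3.3 From plans to tours

Fix a complete plan with $k$ swaps. In this subsection, vol and waste always refer to this plan. Note that $k\bar U\le\text{vol}$.

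Decompose the shipments of each phase into paths and cycles. By (3), all created load can be absorbed by exits and dumps, either where it is created or at the end of such a path. Let the *weight* of a move be the part of its load absorbed by exits. We obtain an *assignment* of the weights to exits of the same phase. Each exit receives at most $Q$, and
$$\sum \text{amount}\times d(\text{tail of the move},\text{exit})\le Q\cdot\text{vol}. \tag{4}$$

The *excess* is the total length minus the total weight. Initially it is at most waste. We will add moves of weight zero, called *links*.

Every component of the arcs is Eulerian. Discard those without exits. Euler tours divide the others into $k$ legs. Each leg consists of $K$ *runs*, one per phase, and each run ends with an exit. These legs may be far too long, because they may have shipped their load to other legs.

**Lemma 3.3.** *By adding links and lowering weights, we can rearrange the arcs into $k$ legs whose runs have weight at most $4DQ$. The length of the links and the increase in excess are $O(\mathrm{vol}/D)$.*

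*Proof.* Call a run *long* if its weight exceeds $DQ$, and *short* otherwise. A phase has total weight at most $kQ$, so it has at most $k/D$ long runs. Cancel all assignments to their exits and lower the weights accordingly, keeping the labels long and short. This adds at most $k\bar U/D$ to the excess.

Divide each long run into consecutive blocks of weight in $[DQ,DQ+h)$ and a remainder of weight less than $DQ$. Assign each block fractionally to exits, in proportion to where its weight goes. Only exits of short runs are used, each to an extent of at most $1/D$. Let the distance from a block to an exit be the least distance from a tail in the block. By (4) and the integrality of bipartite matching, the blocks can be matched to distinct exits of short runs at total distance at most $\text{vol}/D$.

Suppose a block is matched to the exit $e$, and the tail $z$ attains the distance. Cut the long run at $z$. The part before the cut follows a link to $e$ and leaves through $e$. The short run that ended with $e$ instead follows a link to $z$ and continues after the cut. When this is done for all blocks, each new run contains at most one short run and one piece of a long run. Its weight is at most $DQ+2(DQ+h)\le4DQ$. □

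The next step is the main one. Legs that trade load exchange their routes with a small probability.

**Lemma 3.4.** *By adding random links of expected length $O(\mathrm{vol}/D)$, we can rearrange the arcs into $k$ legs, each called good or bad, such that:*

*(a) a subwalk of a good leg that contains $j$ exits has weight at most $jQ+5\bar U/D$;*

*(b) the expected total weight of the bad legs is $O(k\bar U/D)$.*

*Proof.* Call the legs from Lemma 3.3 *tracks*. In phase $i$, let $a_i(s,t)$ be the weight assigned from the run of track $s$ to the exit of track $t$, and put
$$g_i(s)=\sum_t\big(a_i(s,t)-a_i(t,s)\big).$$
The run of track $s$ has weight at most $Q+g_i(s)$, and $|g_i(s)|\le4DQ$.

Let $H_i$ be the Laplacian with quadratic form $\sum_{s,t}a_i(s,t)(z_s-z_t)^2$. Its weighted degrees are at most $5DQ$. Put $\kappa=1/(10D^2Q)$ and $W_i=I-\kappa H_i$. The matrix $W_i$ is symmetric and doubly stochastic, with eigenvalues in $[0,1]$. Using Birkhoff's decomposition, sample independent permutations $\pi_i$ with $\Pr[\pi_i(s)=t]=W_i(s,t)$.

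Start one vehicle on each track. At the beginning of phase $i$, the vehicle on track $s$ follows a link to the start of the run of track $\pi_i(s)$, and then executes that run. The routes of the vehicles are the new legs.

Consider a unit of weight assigned from track $s$ to track $t$. The distance between the starts of the two runs is at most the sum of their lengths and the distance over which the unit is assigned. The total length of all runs is $O(\text{vol})$. By (4), the expected length of the links is at most
$$2\kappa\big(5DQ\cdot O(\text{vol})+Q\cdot\text{vol}\big)=O(\text{vol}/D).$$

For a vehicle $r$, let $X_r(i)$ be the sum of the values $g_j$, $j\le i$, of the runs it executes. Put $S_i=\mathbb E\sum_rX_r(i)^2$. Let $u_i(t)$ be the expectation of $X_r(i)$ for the vehicle $r$ that executes track $t$ in phase $i$. Put $u_0=0$ and $v_i=W_iu_{i-1}$. Independence gives $u_i=v_i+g_i$ and
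$$S_i-S_{i-1}=2\langle v_i,g_i\rangle+\|g_i\|^2=\|u_i\|^2-\|v_i\|^2. \tag{5}$$

Since $1-\lambda^2\ge2\lambda^2(1-\lambda)$ on $[0,1]$, diagonalizing $W_j$ gives $\|u_{j-1}\|^2-\|v_j\|^2\ge2\kappa\,v_j^\top H_jv_j$. Summing and using (5),
$$2\kappa\sum_{j\le i}v_j^\top H_jv_j\le S_i-\|u_i\|^2\le S_i .$$
The assigned weight in a phase is at most $kQ$, so
$$2\langle v_j,g_j\rangle=2\sum_{s,t}a_j(s,t)\big(v_j(s)-v_j(t)\big)\le\kappa\,v_j^\top H_jv_j+kQ/\kappa .$$
Substituting into (5) gives $S_i\le S_i/2+26KkD^2Q^2$. Hence $S_i\le52k\bar U^2/D^4$.

Let $\Delta_r$ be the maximum of $|X_r(i)|$ over the $D$ phases $i$ that are multiples of $K/D$. Then $\mathbb E\sum_r\Delta_r^2\le52k\bar U^2/D^3$. Call leg $r$ good if $\Delta_r\le\bar U/D$.

Extend a subwalk with $j$ exits in both directions to such multiples, or to the start of the leg. This shows that its weight is at most $(j+1+2K/D)Q+2\Delta_r$, which proves (a). A bad leg has weight at most $\bar U+\Delta_r\le2D^2\Delta_r^2/\bar U$, which proves (b). □

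**Theorem 3.5.** *From a complete plan of polynomial size we can compute, in randomized polynomial time, a $(1+\varepsilon)\bar U$-feasible tour whose expected time is at most the cost of the plan.*

*Proof.* Apply Lemmas 3.3 and 3.4, and join the legs at their swaps into at most $k$ closed walks. The two lemmas remove no arcs, so one component still reaches all cities. Splice the closed walks of this component at common nodes, along a spanning tree of their intersection graph. Discard the other components.

Splicing makes fewer than $2k$ cuts, so the old legs fall into at most $3k$ pieces. Each new leg is a concatenation of pieces with $K$ exits in total. By Lemma 3.4(a), the lengths $\lambda$ of the new legs satisfy
$$\sum\max(\lambda-\bar U,0)\le\text{excess}+\text{weight of bad legs}+15k\bar U/D.$$
The right side has expectation at most $\text{waste}+O(\text{vol}/D)$.

Replace the portions between successive sites by shortest paths in the pruned road network. No leg gets longer. It remains to repair each leg of length $\lambda>(1+\varepsilon)\bar U$. Cut it into $\lceil\lambda/(\varepsilon U)\rceil$ parts of length at most $\varepsilon U$. At each cut, drive to a nearest station, swap, and drive back. Any U-turn inside an edge can be shortcut afterwards.

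Each resulting leg has length at most $(1+\varepsilon)U$ and time at most $2U+b_{\max}\le2\rho\gamma U$. Since $\lambda\le(2/\varepsilon)(\lambda-\bar U)$, the repair takes time $O(\rho\gamma/\varepsilon^2)(\lambda-\bar U)$. Including the links, the tour has expected time at most
$$\text{time}+O(\rho\gamma/\varepsilon^2)(\text{waste}+\text{vol}/D).$$
By the choice of $D$ and $\Lambda$, this is at most the cost of the plan. □

## 4 Chained Portals in Planar Networks

To optimize over plans, we will round the flow through each portal and pass the remainder to the next portal. Consecutive portals must therefore be close at their own scale. This section constructs cuts with that property.

### 4.1 Short separating walks

The first lemma adapts the layering argument of Lipton and Tarjan [15].

**Lemma 4.1.** *Let a plane triangulation have edge lengths in $[0,1]$ and vertex weights of total $1$. Suppose that every vertex is within distance $1$ of one of $N$ seeds. In polynomial time we can find at most four walks, of total length $O(\sqrt N)$, whose removal leaves only components of weight at most $2/3$.*

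*Proof.* Take a shortest-path forest rooted at the seeds. Its trees have diameter at most $2$. Let $\phi$ be the distance from a fixed vertex $o$, and put $q=\lceil\sqrt N\rceil$. Call $\tau$ *sparse* if at most $q$ trees meet $\{\tau-1<\phi\le\tau\}$. Among any $q$ values spaced $4$ apart, one is sparse.

*Claim.* If $\tau\ge3$ is sparse and $R$ is a component of $\{\phi>\tau+2\}$, then a cycle of length at most $3q$ inside $\{\tau-3<\phi\le\tau+2\}$ separates $o$ from $R$.

Let $R'$ be the component of $\{\phi>\tau\}$ containing $R$. Both $R'$ and its complement are connected, so the edges leaving $R'$ form a cycle in the dual. Their ends outside $R'$ form a closed walk in $\{\tau-1<\phi\le\tau\}$. The dual cycle can be deformed to this walk inside triangles that avoid $o$ and $R$. Hence a generic curve from $o$ to $R$ crosses the walk an odd number of times.

The walk and the at most $q$ trees that it meets form a connected graph. Extend these trees to a spanning tree of that graph. Modulo $2$, the walk is a sum of fundamental cycles, each of length at most $3q$. One of them is crossed an odd number of times. This proves the claim.

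Let $C_0$ be a balanced fundamental cycle of a shortest-path tree rooted at $o$. Let $\tau^*\ge0$ be the least value for which no component of $\{\phi>\tau^*\}$ has weight more than $1/2$.

If $\tau^*\ge4q+6$, choose a sparse $\tau_1\in[\tau^*-4q-3,\tau^*-3]$. The claim gives a cycle $C_1$ that separates $o$ from the component of $\{\phi>\tau_1+2\}$ of weight more than $1/2$. The side containing $o$ has weight less than $1/2$ and contains $\{\phi\le\tau_1-3\}$. If $\tau^*<4q+6$, put $\tau_1=0$ and omit $C_1$.

Choose a sparse $\tau_2\in[\tau^*+3,\tau^*+4q+3]$. The part of $C_0$ with $\phi>\tau_2+2$ is connected. If it is nonempty, the claim gives a cycle $C_2$ that separates it from $o$. The cycle $C_2$ and its side away from $o$ form a connected subset of $\{\phi>\tau^*\}$, so that side has weight at most $1/2$.

Output $C_1$, $C_2$, and the two tree paths of $C_0$ restricted to $\tau_1-3<\phi\le\tau_2+2$. Their total length is $O(q)$. A remaining component either avoids $C_0$ or lies in one of the two sides of weight at most $1/2$. □

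### 4.2 Constructing the chains

Let $Z$ be a weighted set of points in $T$, and let $m\ge2$ be an integer. A *chained $m$-cut* consists of a partition $Z=A\cup B$ and at most four sequences, called *chains*, of $O(m)$ *portals* in total. Each portal $p$ is located at a vertex of $T$ and has a *scale* $1\le\sigma(p)\le|T|$. We require three properties.

- **Balance.** The weight of each side is at most the larger of $2/3$ of the total and the largest weight of a point.
- **Continuity.** Consecutive portals $p,p'$ satisfy $d(p,p')=O(\sigma(p))$ and $\sigma(p')=\Theta(\sigma(p))$.
- **Detours.** Each separated pair $u,v$ is assigned a portal $p$ with $d(u,p)+d(p,v)\le d(u,v)+O(\sigma(p))$.

Let $\chi(u,v)$ be the scale of the assigned portal, or $0$ if the pair is not separated. Let $\chi'=\chi$ when $\chi>16$, and $\chi'=0$ otherwise.

**Lemma 4.2.** *Let $\nu\ge0$ be weights on pairs with $\sum\nu(u,v)(d(u,v)+1)=1$. In polynomial time we can find a chained $m$-cut with $\sum\nu(u,v)\chi'(u,v)=O(1/m)$.*

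*Proof.* Normalize the point weights to total $1$, and regard them as vertex weights. Fix a shortest path for each pair. Let $\mu(z)$ be the weight of the vertex $z$ plus the total $\nu$ of the paths through $z$, so that $\mu(T)=2$. For an edge $e$, let $\nu(e)$ be the total $\nu$ of the paths using $e$.

*Step 1: centers.* Let $r(z)$ be the least radius for which the ball around $z$ has $\mu$-measure more than $1/m^2$. Scan these balls by increasing radius, and keep each one that is disjoint from those already kept. This selects fewer than $2m^2$ *centers*. Let $\delta(z)$ be the distance from $z$ to the nearest center. Since $\delta(z)\le2r(z)$,
$$\mu(\mathrm{Ball}(z,r))\le1/m^2\quad\text{whenever }r<\delta(z)/2. \tag{6}$$

*Step 2: level curves.* For each $j\ge0$, choose an integer $s_j\in[2^j,2^{j+1})$ that minimizes $\mu(\{\delta=s_j\})$. Let $Y$ be a component of $\{\delta\le s_j\}$ and $R$ a component of $T-Y$. The edges between $Y$ and $R$ form a simple dual cycle $\Gamma$, which we call a *curve* of level $s(\Gamma)=s_j$. Its *lower side* is the side containing $Y$. This side contains a center.

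Every edge from level $s_j$ to level $s_j+1$ lies on exactly one curve. Different curves pass through different triangles, so they are disjoint. Write $\nu(\Gamma)$ for the sum of $\nu(e)$ over the edges of $\Gamma$. By the choice of the levels,
$$\sum_\Gamma s(\Gamma)\nu(\Gamma)\le\sum_j2s_j\,\mu(\{\delta=s_j\})\le8. \tag{7}$$

For a component $Y$ at level $s$, choose a maximal set of centers with pairwise distances in $Y$ greater than $s$. Their Voronoi cells in $Y$ are connected *clusters* of radius at most $2s$. Let $t(\Gamma)$ be the number of clusters containing a lower end of an edge of $\Gamma$. We claim that
$$\sum_{\Gamma:\,t(\Gamma)\ge3}t(\Gamma)=O(m^2). \tag{8}$$

Suppose that $Y$ has $c_Y\ge2$ clusters. Contract the clusters and the components of $T-Y$, and consider the bipartite planar graph between them. By Euler's formula, the curves of $Y$ contribute at most $6c_Y$ to (8).

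Now take a minimum spanning tree of all centers under $d$. Adjacent vertices of $Y$ have nearest centers at distance at most $2s+1$. The centers in $Y$ are therefore connected by tree edges of length at most $2s+1$, and the shortest paths for these edges stay in $Y$. Doubling this subtree shows that its length is at least $c_Ys/2$. Thus a tree edge of length $\ell$ contributes at most $\sum_{j:\,s_j\ge\ell/3}2\ell/s_j=O(1)$ to $\sum c_Y$. This proves (8).

Two disjoint connected clusters on the lower side of $\Gamma$ cannot alternate along $\Gamma$. Hence $\Gamma$ consists of at most $2t(\Gamma)$ *stretches*, each with all its lower ends in one cluster.

*Step 3: holes and segments.* Put a new vertex on every edge crossed by a curve, obtaining a subdivision $T^\circ$ of $T$. Draw the curves through the new vertices and triangulate the resulting quadrilaterals, obtaining $T'$. The *foot* of a new vertex is the lower end of its edge, and an old vertex is its own foot. Extend $\delta$ by evaluating it at the foot. Adjacent vertices of $T'$ have feet at distance at most $1$.

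Call a curve *light* if $t(\Gamma)\le2$ and $s(\Gamma)\nu(\Gamma)\le1/m^2$. For each light curve take the closed disc on its side of smaller vertex weight. Break ties by excluding a fixed old vertex. No two of these discs cover the sphere, so any two are nested or disjoint. The maximal discs are the *holes*. A hole has weight at most $1/2$, and its boundary curve is its *rim*.

On each curve outside the holes, mark the first vertex of every stretch. Greedily mark further vertices so that each unmarked portion $J$ has $s(\Gamma)\nu(J)\le1/m^2$. These portions are the *segments*, and a segment is its own rim. None of these curves is light, so (7) and (8) show that there are $O(m^2)$ marks and segments.

Holes and segments are called *blobs*. They are disjoint and connected. The feet of a rim at level $s$ lie in one cluster or in two adjacent clusters, so they are within distance $O(s)$ of each other.

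*Step 4: separating walks.* Give an edge of $T'$ length $0$ if both its ends lie in one blob. Give length $1$ to every other edge touching a blob. Give each remaining edge $zz'$ length $1/(1+\min(\delta(z),\delta(z')))$. As seeds take the centers, the marks, and one vertex of each segment. We check that every vertex is within distance $O(1)$ of a seed.

From an old vertex outside the holes, follow a path on which $\delta$ decreases, until it reaches a center or a curve. This path has length $O(1)$, because $s_{j+1}<4s_j$. If the curve is not light, we have reached a mark or a segment. If it is light, its disc is its lower side, since we started outside the holes. We have then reached a hole containing a center. New vertices outside the holes are marks or lie in segments. Finally, every hole is adjacent to an old vertex outside all holes.

After scaling the lengths by a constant, Lemma 4.1 gives at most four separating walks of total length $O(m)$.

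*Step 5: portals.* Divide each walk greedily into *groups* of consecutive vertices. Start a new group when the length from the first vertex of the current group reaches $1/16$. There are $O(m)$ groups, and each lies in one blob or avoids all blobs. For each group we define a portal $p$, its scale $\sigma(p)=1+\delta(p)$, and a vertex set $S_p$.

1. If the group lies in a blob, let $S_p$ be the rim and $p$ the foot of a rim vertex.
2. Otherwise let $p$ be the foot of the first vertex. If $\delta(p)\le15$, the group is a single vertex, which we take as $S_p$.
3. In the remaining case $\delta(p)\ge16$. If the group has $j$ edges, then $j/(\delta(p)+j)<1/16$, so $j<\delta(p)/15$. The group, together with the ends of its subdivided edges, is thus at distance less than $\delta(p)/4$ from $p$ in $T$. Among the spheres around $p$ in $T$ with integer radius in $[\delta(p)/4,\delta(p)/2)$, let $S_p$ have the least $\mu$-measure.

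The portals of each walk form a chain. Where two groups meet, the two vertices are adjacent, and one that lies in a blob lies on its rim. Each of their feet is within $O(\sigma(p))$ of its own portal $p$ and has $1+\delta=\Theta(\sigma(p))$. This proves continuity.

Let $S=\bigcup S_p$, and consider a component of $T^\circ-S$. If it avoids the walks, its weight is at most $2/3$. If it meets a group of type 1, it lies inside a hole. If it meets a group of type 3, it lies inside the chosen sphere, and its weight is at most $1/m^2$ by (6). So every component has weight at most $2/3$. Distributing the components and the individual points in $S$ between $A$ and $B$, largest first, gives balance.

The path of a separated pair meets some $S_p$. Assign the portal $p$ to the pair. The detour is then $O(\sigma(p))$. For types 1 and 3, the paths meeting $S_p$ have total $\nu$ at most $O(1/(\sigma(p)m^2))$, by Step 3 and by (6), respectively. Type 2 has $\sigma(p)\le16$ and contributes nothing to $\chi'$. Summing over the $O(m)$ portals proves the lemma. □

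**Theorem 4.3.** *For a weighted point set in a plane triangulation with unit edges, we can sample in polynomial time a chained $m$-cut such that every pair satisfies*
$$\mathbb E\,\chi(u,v)=O\big(d(u,v)/m+1\big).$$

*Proof.* Apply multiplicative weights with pairs as rows, cuts as columns, and entries $\chi'(u,v)/(d(u,v)+1)\le|T|$. Lemma 4.2 supplies the columns. Sample uniformly from the resulting list, and use $\chi\le\chi'+16$. □

## 5 Planar Electric Vehicle Touring

Table 1 compares the guarantee proved in this section with earlier ones. The earlier ratios hold in general metrics, whereas ours needs planarity and extra capacity.

| Problem | Earlier ratio | Its capacity | This paper: planar, capacity $(1+\varepsilon)U$ |
|---|---|---|---|
| On-site, uniform $b\le U$ | $9/4$ [14] | $U$ | $1+\varepsilon$ |
| On-site, $b_{\max}\le U$ | $9/2$ [14] | $U$ | $1+\varepsilon$ |
| Off-site, $b_{\max}\le U$ | $\frac32\cdot\frac{3+2\alpha}{1-2\alpha}$ [14] | $U$ | $1+\varepsilon$, any $\alpha$ |
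| Gas stations, uniform price | $\frac32\cdot\frac{1+2\alpha}{1-2\alpha}$ [10] | $U$ | $1+\varepsilon$, any $\alpha$ |
| DVRP, number of tours | $O(\log\frac1\varepsilon)$ [16] | $(1+\varepsilon)U$ | $1+\varepsilon$ |

Table 1: Approximation ratios. The off-site model of [14] starts at a city with a free battery, while our tours start with a swap.

### 5.1 Recursive decomposition

We build a random binary tree of point sets, called *pieces*. The root is the set of sites. A piece with $s\le s_0$ points is a leaf, where $s_0$ is a sufficiently large absolute multiple of $M^2$. For any other piece, sample a chained $m$-cut with
$$m=M\min(\lceil\log_2n\rceil,\lceil\sqrt s\rceil)\le L.$$
Let $\Pi$ contain one new point for each portal. The children are $A\cup\Pi$ and $B\cup\Pi$.

Points other than sites are *terminals*. A terminal created $a$ levels above a piece has *age* $a$ and *burden* $\min(1.1^a,L)$ there. As an exception, the last portal of a chain always has burden $L$. Sites have burden $0$. At even depths the cut balances unit weights, and at odd depths it balances burdens.

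The choice of $s_0$ ensures that $|\Pi|\le s/100$. Every two levels therefore multiply the number of points by at most $0.7$. The depth is $O(\log n)$, and every root-to-leaf path satisfies
$$\sum1/m=O(1/M). \tag{9}$$
Over two levels, a total burden $\Phi$ becomes at most $1.1^2\cdot\frac23\Phi+O(L)$. Hence every piece has total burden $O(L)$.

We now restrict the boundary values on $\Pi$. They consist of $2K$ vectors indexed by $\Pi$: an $x$-vector and a $y$-vector for each phase. A *resolution* is a power of two $\xi$ with $1/(QL)\le\xi\le n^{O(1)}$. It determines the *step*
$$g(p)=\lceil\xi/\sigma(p)\rceil\ \text{ for }x,\qquad g(p)=\lceil Q\xi/\sigma(p)\rceil\ \text{ for }y.$$

The boundary values form a *codeword* if they have magnitude $n^{O(1)}$ and, for some resolution, each of the $2K$ vectors has the following property. At the portals that are not last in their chains, the entries are multiples of $g(p)$ and satisfy $\sum_p|\text{entry}|/g(p)=O(m)$. The implicit constants are fixed by the next two proofs. There are $2^{O(Km)}n^{O(K)}$ codewords, which is polynomial.

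**Lemma 5.1.** *Let $P$ be a plan of polynomial size on a piece that is not a leaf. For every outcome of the cut there are plans $P_1,P_2$ on the children such that:*

*(a) they inherit the boundary values of $P$, and their values on $\Pi$ are a codeword and its negative;*

*(b) their union has the exits of $P$ and connects all nodes that $P$ connects;*

*(c) each has size $O(\mathrm{size}(P))$.*

*Moreover,*
$$\mathbb E[\mathrm{cost}(P_1)+\mathrm{cost}(P_2)]\le(1+\varepsilon M/m)\,\mathrm{cost}(P)+\varepsilon M\gamma\,\mathrm{size}(P).$$

*Proof.* Let $\Psi$ be the sum of $\chi$ over all moves, plus the sum of $\chi\cdot\text{amount}/Q$ over all shipments. Theorem 4.3 gives
$$\mathbb E\Psi=O(\text{vol}(P)/m+\text{size}(P)). \tag{10}$$

Route every separated move and shipment through its portal. When a move $u\to v$ becomes $u\to p\to v$, the two new moves create at least as much load as the old one. Restore the old load at $u$, shipping at most $h$ from $p$ if necessary, and dump the surplus. Since load plus overhang equals length, the waste grows by exactly the detour. The restoring shipments add at most $(h/Q)(\text{vol}(P)+O(\Psi))$ to the volume.

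Give each arc and shipment to the child containing both its ends. A dump at a portal goes with the move that caused it. Define the boundary values of $P_1$ on $\Pi$ so that (2) and (3) hold there with equality. Then $P_2$ satisfies them with the opposite values. In every phase $i$,
$$\sum_p\sigma(p)|x(p,i)|\le\Psi,\qquad\sum_p\sigma(p)|y(p,i)|\le Q\Psi.$$

If $\Psi=0$, these values are already a codeword. Otherwise $\Psi\ge1/Q$, and we choose the resolution $\xi\in[\Psi/m,2\Psi/m)$. Process each $x$-vector along each chain. At $p$, add the incoming remainder, round toward zero to a multiple of $g(p)$, and pass on the new remainder. The last portal keeps what it receives.

The remainder leaving $p$ has magnitude less than $\xi/\sigma(p)$. By continuity, it amounts to $O(1)$ steps of the next portal, and its magnitude times the distance to that portal is $O(\xi)$. The rounded vector therefore uses $\Psi/\xi+O(m)=O(m)$ steps. The change in the vector can be realized by a transport between portals whose total of amount times distance is $O(m\xi)=O(\Psi)$.

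Rounding toward zero does not increase the $\ell_1$-norm. After we shortcut the paths of this transport, its total amount is thus at most the $\ell_1$-norm of the original vector. Add the transport to $P_1$ as moves, add its reverse to $P_2$, and dump the loads of these moves. Treat the $y$-vectors in the same way, using shipments and amounts larger by a factor $Q$. This proves (a), (b) and (c).

The cost has grown by $O(\gamma\Lambda K\Psi)+\gamma\varepsilon\,\text{vol}(P)/L$. The final inequality follows from (10), the bound $\gamma\,\text{vol}(P)\le\text{cost}(P)/\varepsilon$, and the choice of $M$. □

Apply Lemma 5.1 from the root downwards, starting with the plan of Lemma 3.2. The depth is $O(\log n)$, so the number of pieces and the sizes of all the plans are at most $n^{c_0}$. Here $c_0\ge2$ is an absolute integer constant that does not depend on $c$. We now fix $c=2c_0$.

A *coded solution* chooses a codeword for each internal piece and a plan of size at most $n^{c_0}$ for each leaf. Each leaf plan must have the boundary values that the codewords prescribe, and the union of the leaf plans must be complete. Every terminal occurs in exactly two leaves, with opposite values. The union therefore always satisfies (2) and (3) with zero boundary values.

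**Lemma 5.2.** *For the correct guess in Lemma 3.1, a coded solution always exists, and the expected minimum cost of one is at most $(1+O(\varepsilon))OPT$.*

*Proof.* The construction above gives a coded solution. Divide the cost at each piece by the product of $1+\varepsilon M/m$ over its proper ancestors. By Lemma 5.1, splitting a piece increases the expected sum of these quotients by at most $\varepsilon M\gamma n^{c_0}$. By (1), the total increase is at most
$$\varepsilon M\gamma n^{2c_0}\le\varepsilon\gamma\bar U\le4\varepsilon\,OPT.$$
By (9), every divisor is $1+O(\varepsilon)$. Lemma 3.2 completes the proof. □

### 5.2 The dynamic program

**Lemma 5.3.** *A cheapest coded solution can be found in time $n^{(\rho/\varepsilon)^{O(1)}}$.*

*Proof.* We first count the boundary vectors that a piece can inherit. It has $O(1)$ terminals of burden $L$, which contribute $n^{O(K)}$ possibilities. Every other terminal has age $a=O(\log L)$. There are $t_a=O(L/1.1^a)$ such terminals of age $a$, and they come from a single ancestor. For a given resolution, their values can be chosen in at most
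$$\left(2^{t_a}\binom{t_a+O(L)}{t_a}\right)^{2K}=\exp\big(O(KL(a+1)/1.1^a)\big)$$
ways. Each of these ancestors has $O(\log n)$ possible resolutions. Multiplying over all ages gives $2^{O(KL)}=n^{O(KM)}$ boundary vectors, which we can list.

Next we enforce connectivity. The *interface* of a piece consists of its terminal nodes, together with $(f_0,1)$ if the piece contains $f_0$. It has $O(KL)$ nodes. A partial solution consists of all choices at and below the piece, and a marked subgraph of its arcs and nodes. This subgraph must contain a node of each city in the piece, and a swap at $f_0$ if $f_0$ is in the piece. Each of its components must meet the interface.

For each boundary vector and each set $Y$ of marked interface nodes, store the partitions of $Y$ induced by partial solutions, weighted by cost. At a leaf, a plan is given by $O(Ks_0^2)$ integers of polynomial magnitude, so we enumerate all plans and marked subgraphs.

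At an internal piece, enumerate the codewords and merge the partitions stored at the children. Delete the nodes that leave the interface, and discard any partition that loses a block. Then reduce each family to at most $2^{|Y|}=n^{O(KM)}$ representative partitions. By the result of [4] stated in Section 2, this preserves the optimum.

At the root the interface is a single node, so the marked subgraph is connected. The cheapest entry is a cheapest coded solution. □

**Algorithm 1: EV touring in a planar network**

*Input:* a planar instance, $\varepsilon$ and $\rho$.
*Output:* a $(1+\varepsilon)^2U$-feasible tour.

1. For each guess in Lemma 3.1:
   - construct the sites and the triangulation $T$;
   - sample the decomposition of Section 5.1;
   - find a cheapest coded solution, if one exists;
   - convert it into a tour by Theorem 3.5.
2. Return the tour of least time.

**Theorem 5.4.** *Let $G$ be an undirected planar graph with arbitrary cities and stations, and let $U+b_{\max}\le\rho(U+b_{\min})$. A randomized algorithm finds a $(1+\varepsilon)U$-feasible tour of expected time at most $(1+\varepsilon)OPT$. Its running time is $n^{(\rho/\varepsilon)^{O(1)}}$ times a polynomial in the input length.*

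*Proof.* Every tour produced by Algorithm 1 is $(1+\varepsilon)^2U$-feasible. For the correct guess, Lemma 5.2 and Theorem 3.5 bound its expected time by $(1+O(\varepsilon))OPT$. Lemma 5.3 gives the running time. It remains to divide $\varepsilon$ by an absolute constant. □

### 5.3 Consequences and limits

**Corollary 5.5.** *For fixed $\varepsilon$, each of the following problems has a randomized polynomial time algorithm with expected ratio $1+\varepsilon$ that exceeds the range limit by a factor of at most $1+\varepsilon$:*

*(a) EV touring in the Euclidean plane, for fixed $\rho$;*

*(b) the uniform-price tour gas station problem in planar graphs, that is, finding a shortest $U$-feasible tour;*

*(c) DVRP in planar graphs or the Euclidean plane, minimizing either total length or the number of tours.*

*Proof.* For (a), draw all segments between input points and put a vertex at each crossing. Round the lengths down to rationals with relative error $O(\varepsilon)$. For (b), take $b=0$. For (c), let the depot be the only station. Taking $b=0$ handles total length. Taking $b=U/\varepsilon$ handles the number of tours: if $k$ tours suffice, then $OPT\le(1+\varepsilon)kb$, so the output has at most $(1+\varepsilon)^2k$ legs in expectation. Rescale $\varepsilon$ in each case. □

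Some restriction on the metric is necessary. With $b=0$ and very large $U$, the problem is the metric traveling salesman problem, which is APX-hard [17]. The extra capacity is necessary too, by the standard reduction for DVRP on trees (see [16]).

**Proposition 5.6.** *With capacity exactly $U$, it is NP-hard to approximate EV touring within any constant less than $3/2$, even on a tree with one station and $b=0$.*

*Proof.* Take a Partition instance $a_1,\dots,a_r$ with sum $2S$ and all $a_i\le S$. Join the station to a hub by an edge of length $H$, and join city $i$ to the hub by an edge of length $a_i$. Let $U=2H+2S$. If a partition exists, there is a tour of time $4H+4S$. Otherwise at least three legs must reach the hub, which takes time at least $6H$. Choose $H/S$ sufficiently large. □

## 6 Concluding Remarks

In planar networks with bounded variation of swap times, an arbitrarily small fixed battery reserve makes EV touring approximable to any fixed accuracy, wherever the stations lie. The exponent of the running time is very large, so the result concerns approximability and is not a practical method.

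The proof does not cover unbounded $\rho$. It repairs long legs through nearest stations, and it needs all such repairs to have comparable prices. It also uses two-way roads and energy consumption proportional to driving time. Whether these assumptions can be removed, and whether the running time can be improved to $f(\varepsilon,\rho)\,n^{O(1)}$, are left open.
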